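# Elementary proofs for cost sharing in integer minimization games

Claude

*Autonomous unpublished manuscript*

**Abstract** Caprara and Letchford proved that the value of an optimal cost share in an integer minimization game equals the minimum of the objective function subject to all assignable inequalities. We prove this in a few lines, without a duality theorem, a separation theorem or their conic reformulation. The proof exhibits a single inequality that gives the bound and a single point that attains it. We also reprove their algorithmic theorem: if an integral system of assignable inequalities, together with its assignment to the players, can be separated in polynomial time and gives a finite bound, then a cost share of that value can be found in polynomial time. Here the objective function counts as part of the input. An elementary argument with simplices, given in full, replaces the equivalence of separation and optimization.

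## 1 Introduction

In a cost sharing game, a set $V$ of $n$ players must pay for a service, and no coalition will pay more than it would cost to obtain the service alone. Formally, we have a family $\mathcal S\subseteq 2^V\setminus\{\emptyset\}$ of coalitions, with $V\in\mathcal S$, and a cost $c(S)$ for each $S\in\mathcal S$. For a vector $w$ indexed by the players, write $w(S):=\sum_{i\in S}w_i$. The *Optimal Cost Share Problem* is the *Linear Program* (LP)

$$\max\{w(V):\ w(S)\le c(S),\ S\in\mathcal S\}. \tag{1}$$

Its feasible solutions are the *cost shares*, and $w(V)$ is the *value* of $w$. The LP is feasible and bounded, so an optimal cost share exists. The cost shares of value $c(V)$ form the *core*.

When the costs come from an optimization problem, cost shares are closely tied to relaxations of that problem. Examples include linear production games [15], packing and covering games [8] and facility location games [10]. Caprara and Letchford [4] explained the connection for all *Integer Minimization* (IM) games. Their main theorem [4, Theorem 1] identifies the value of Eq. 1 with the bound given by the *assignable* inequalities. Its algorithmic counterpart [4, Theorem 2] turns a separation algorithm for a system of such inequalities into an algorithm for cost shares. They attribute an independent analogue of the first theorem, for games defined by LPs, to Goemans.

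Later authors have obtained cost shares from Lagrangian relaxation [13] and knapsack-cover inequalities [1], and have characterized the cores of certain nonlinear games by LP duality [9]. For general IM games, we know of no proofs of the two theorems other than those in [4].

In this paper, we reprove both. The original proof of the main theorem dualizes Eq. 1, passes to a Dantzig–Wolfe master problem, interprets it through a projected section of a cone, and determines all valid inequalities for that projection. Our starting point is that only one inequality is needed, namely the one whose left-hand side is the objective function. A matching point is obtained by minimizing a sum of squares.

The original proof of the algorithmic theorem quotes the equivalence of separation and optimization, including the recovery of dual solutions [11]. That result rests on the ellipsoid method and, for polyhedra that are not full-dimensional, on lattice basis reduction. Our proof of this second theorem takes more space than the one in [4], because it supplies the part that is quoted there. It uses only textbook facts about finite linear systems.

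Section 2 gives the definitions. The main theorem is proved in Sect. 3 and the algorithmic theorem, independently, in Sect. 4. Section 5 contains some closing remarks.

## 2 Integer minimization games

Let $y(S)\in\{0,1\}^n$ be the incidence vector of $S$, and let $\mathbf 1:=y(V)$. Both of the following notions come from [4].

**Definition 1** A game is an *IM game* if there are integral matrices $A,B$ and integral vectors $c,d$ such that, for every $S\in\mathcal S$,

$$c(S)=\min\{cx: x\in X_S\},\qquad X_S:=\{x\in\mathbb Z^m_+: Ax\ge By(S)+d\}. \tag{2}$$

Each of these problems is assumed to be feasible and bounded.

Throughout, $x^S$ denotes an optimal solution of Eq. 2.

**Definition 2** An inequality $\alpha x\ge\beta$ is *assignable* if there is a vector $\gamma\in\mathbb R^n$ with $\gamma(V)=\beta$ such that

$$\alpha x\ge\gamma(S),\qquad S\in\mathcal S,\ x\in X_S. \tag{3}$$

In the notation of [4], Eq. 3 says that $\alpha x\ge\gamma y$ is valid for $P_I^{xy}$, the convex hull of the pairs $(x,y(S))$ with $x\in X_S$. The further requirement made there, that $\alpha x\ge\beta$ be valid for $P_I^x=\operatorname{conv}X_V$, is the case $S=V$.

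**Observation 1** *If $w$ is a cost share, then the inequality $cx\ge w(V)$ is assignable.*

*Proof* Take $\gamma=w$. Every $x\in X_S$ satisfies $cx\ge c(S)\ge w(S)$. ∎

## 3 The value of the optimal cost share

### 3.1 A direct proof

**Lemma 1** *Let $w$ be an optimal cost share, and let $\mathcal T:=\{S\in\mathcal S: w(S)=c(S)\}$. Then there are weights $z_S\ge0$ such that $\sum_{S\in\mathcal T}z_S\,y(S)=\mathbf 1$.*

*Proof* Choose $z\ge0$ to minimize $\|r\|^2$, where

$$r:=\mathbf 1-\sum_{S\in\mathcal T}z_S\,y(S).$$

A minimizer exists by compactness: the $y(S)$ are non-zero 0-1 vectors, so $z_S\le 1+\|r\|$ for every $S\in\mathcal T$. The derivative of $\|r\|^2$ with respect to $z_S$ is $-2r(S)$. Hence, at the minimizer,

$$r(S)\le0\quad\text{and}\quad z_S\,r(S)=0,\qquad S\in\mathcal T.$$

By the first condition, $w+\varepsilon r$ is a cost share for small $\varepsilon>0$. Since $w$ is optimal, $r(V)\le0$. By the second condition, $\|r\|^2=r(V)-\sum_{S\in\mathcal T}z_S\,r(S)=r(V)$. Thus $r=0$. ∎

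**Theorem 1** ([4, Theorem 1]) *Let $w$ be an optimal cost share of an IM game. Then*

$$w(V)=\min\{cx:\ x\in\mathbb R^m\text{ satisfies every assignable inequality}\}. \tag{4}$$

*Proof* By Observation 1, $cx\ge w(V)$ is one of the constraints. To see that this bound is attained, take $z$ from Lemma 1 and let $x^*:=\sum_{S\in\mathcal T}z_Sx^S$. For any assignable inequality $\alpha x\ge\beta$, with $\gamma$ as in Definition 2,

$$\alpha x^*=\sum_{S\in\mathcal T}z_S\,\alpha x^S\ \ge\ \sum_{S\in\mathcal T}z_S\,\gamma(S)=\gamma(V)=\beta.$$

So $x^*$ is feasible, and $cx^*=\sum_{S\in\mathcal T}z_S\,c(S)=\sum_{S\in\mathcal T}z_S\,w(S)=w(V)$. ∎

**Corollary 1** ([4, Corollary 1]) *An IM game has a non-empty core exactly when the minimum in Eq. 4 is $c(V)$.*

### 3.2 Comparison with earlier arguments

Lemma 1 is a form of the Bondareva–Shapley theorem [3,17]. Its proof is the familiar least-squares proof of Farkas' lemma (see, e.g., [7]). The delicate step of that proof, the existence of a minimizer, is immediate for incidence vectors. Combining the optimal solutions of the coalitions with balancing weights is also a known device [4,15].

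The simplification lies in using Observation 1 in place of the polyhedral part of [4]. There, one forms the conic hull $C^{xy}$ of the pairs $(x,y(S))$, intersects it with $y=\mathbf 1$, and projects the result to a set $C^x$. Lemma 2 of [4] states that the assignable inequalities describe $C^x$. This requires two facts: that $C^x$ is closed, and that each inequality valid for $C^x$ lifts to one valid for $C^{xy}$. Both can be derived from Meyer's theorem on integer hulls [14] and Farkas' lemma. Some argument is needed, since $C^{xy}$ itself may fail to be closed. For one player and the constraint $x\ge y$, it is $\{(0,0)\}\cup\{(x,y):x\ge y>0\}$.

Our proof uses neither fact, even implicitly. It remains valid word for word for arbitrary sets $X_S\subseteq\mathbb R^m$ on which $cx$ attains its minimum, and in that generality the description of $C^x$ is false. For instance, take one player, $c=(1,1)$ and $X_V=\{x\in\mathbb Z_+^2:x_2\le\sqrt2\,x_1\}$. Then $C^x=\{0\}\cup\{x:0\le x_2<\sqrt2\,x_1\}$, which is not closed.

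## 4 Computing cost shares by row generation

A *separation algorithm* for a finite linear system takes a rational point, and either reports that it is feasible or returns a row of the system that it violates. We use such an algorithm to collect a few rows that give the same bound as the whole system.

The ingredients have earlier sources. Enclosing simplices were used in place of ellipsoids by Yamnitsky and Levin [18]; see [2] for the complexity of their method and [11] for shallow cuts. Lowering the dimension by turning a returned inequality into an equation is used by Dadush, Végh and Zambelli [6], who also avoid lattice basis reduction and obtain much better running times. See [5,12] for related oracle algorithms. Restricting the dual to the returned rows is the idea behind [11, Lemma 6.5.15]. We give a combination of these ideas that is short enough to prove completely, including the bounds on the size of the numbers.

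Call a system in $m$ variables *$M$-bounded*, for a positive integer $M$, if its coefficients and right-hand sides are integers of absolute value at most $M$. For such a system, put $\Delta:=m!\,M^m$.

**Observation 2** *A feasible $M$-bounded system has a solution in $[-\Delta,\Delta]^m$ whose coordinates have a common denominator $q\le\Delta$. Any linear function that is bounded below on the feasible set attains its minimum at such a solution.*

*Proof* The minimum is attained on a minimal face, which is an affine subspace obtained by setting some rows to equality [16, Theorem 8.4]. Choose a largest non-singular submatrix of these rows, set the remaining variables to zero, and apply Cramer's rule. For the first statement, minimize the zero function. ∎

### 4.1 Shrinking a simplex

Volumes are measured in the affine hull of the simplex concerned.

**Lemma 2** *Let $\Sigma$ be a simplex with vertices $v_0,\dots,v_k$. Let $s$ be an affine function that is negative at the centroid of $\Sigma$ and satisfies $s(v_0)=\max_js(v_j)>0$. One can compute ratios $\mu_1,\dots,\mu_k\in(0,2]$ of integers bounded by $O(k^3)$ such that the simplex $\Sigma'$ with vertices $v_0$ and $v_0+\mu_j(v_j-v_0)$, $j=1,\dots,k$, satisfies*

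$$\Sigma'\supseteq\Big\{x\in\Sigma: s(x)\ge-\frac{s(v_0)}{3k}\Big\},\qquad \frac{\operatorname{vol}\Sigma}{\operatorname{vol}\Sigma'}\ge1+\frac1{80k^2}.$$

*Proof* The hypotheses force $k\ge1$. The numbers $a_j:=1-s(v_j)/s(v_0)$, $j=1,\dots,k$, are non-negative. Their sum exceeds $k+1$, because $s$ is negative at the centroid. Hence $\sum_j\lfloor 3ka_j\rfloor\ge k(3k+2)$, and we can greedily choose integers $b_j$ with

$$0\le b_j\le 3ka_j,\qquad\sum_jb_j=k(3k+2).$$

Put $K:=40k^3$ and $\mu_j:=(K+3k+1)/(K+b_j)$.

Write $x\in\Sigma$ as $v_0+\sum_jt_j(v_j-v_0)$, where $t\ge0$ and $\sum_jt_j\le1$. Then $s(x)/s(v_0)=1-\sum_ja_jt_j$. If this is at least $-1/(3k)$, then $\sum_jb_jt_j\le3k+1$. Adding $K\sum_jt_j\le K$ gives $\sum_jt_j/\mu_j\le1$, that is, $x\in\Sigma'$.

Finally, let $\theta:=k(3k+1)/K$ and $\eta:=k/K=1/(40k^2)$. Then $\theta\le1/(10k)$ and $\sum_jb_j/K=\theta+\eta\le1/(8k)$. Since $(1+\theta/k)^{-k}\ge e^{-\theta}\ge1-\theta$,

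$$\frac{\operatorname{vol}\Sigma}{\operatorname{vol}\Sigma'}=\frac{\prod_j(1+b_j/K)}{(1+\theta/k)^k}\ge(1+\theta+\eta)(1-\theta)=1+\eta-\theta(\theta+\eta)\ge1+\frac1{80k^2}.\qquad∎$$

### 4.2 Finding a solution or an infeasible subsystem

**Lemma 3** *Given $m$, $M$ and a separation algorithm for an $M$-bounded system, one can find either a solution or an infeasible subsystem. The number of calls, the encoding lengths of the points queried and the remaining running time are polynomial in $m$ and $\log M$.*

*Proof* Write each row as $s(x)\ge0$, with $s$ affine. The algorithm works in phases and maintains an affine subspace $L$, initially $\mathbb R^m$.

At the start of a phase, use Gaussian elimination to select $k:=\dim L$ coordinates that parametrize $L$. Let $\Sigma_0\subseteq L$ be the simplex on which each of these coordinates is at least $-\Delta$ and their sum is at most $k\Delta$. It contains $L\cap[-\Delta,\Delta]^m$. Let $R:=M(1+\max_v\|v\|_1)$, where $v$ runs over the vertices of $\Sigma_0$, so that $|s|\le R$ on $\Sigma_0$ for every row $s$. Put

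$$\varepsilon:=\frac1{3m\Delta R},\qquad N:=80m^3\lceil\log_2(1/\varepsilon)\rceil+1.$$

Starting from $\Sigma:=\Sigma_0$, repeatedly call the separation algorithm at the centroid of $\Sigma$. If the centroid is feasible, output it and stop. Otherwise, let $s$ be the row returned, and let $v_0$ be a vertex of $\Sigma$ that maximizes $s$.

(a) If $s(v_0)<1/\Delta$, replace $L$ by $L\cap\{x:s(x)=0\}$ and end the phase.

(b) If $s(v_0)\ge1/\Delta$, replace $\Sigma$ by the simplex $\Sigma'$ of Lemma 2.

If $L$ becomes empty, or if step (b) is performed $N$ times in one phase, stop and output all the rows returned so far.

*Correctness.* Suppose that these rows have a common solution, and choose one, $x^*$, as in Observation 2. Consider a phase that starts with $x^*\in L$, as the first one does. Then $x^*\in\Sigma_0$, and so

$$x^*\in\Gamma:=(1-\varepsilon)x^*+\varepsilon\Sigma_0\subseteq\Sigma_0.$$

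Every returned row satisfies $s\ge-\varepsilon R=-1/(3m\Delta)$ on $\Gamma$. In step (b) this bound is at least $-s(v_0)/(3k)$, so the inclusion $\Gamma\subseteq\Sigma$ is preserved. Any $80m^2$ such steps at least halve the volume. Thus $N$ of them would give $\operatorname{vol}\Sigma<\varepsilon^m\operatorname{vol}\Sigma_0\le\operatorname{vol}\Gamma$, which is impossible.

The phase therefore ends in step (a), with $0\le s(x^*)\le s(v_0)<1/\Delta$. Since $s(x^*)$ is an integer multiple of $1/q$ and $q\le\Delta$, we get $s(x^*)=0$. So $x^*$ lies in the new subspace $L$. By induction, neither of the last two stopping conditions ever holds, a contradiction.

*Running time.* Step (a) removes the centroid from $L$, so there are at most $m+1$ phases. Each $L$ is defined by rows of the original system. Hence $\Sigma_0$ and $R$ have polynomial encoding length, and $N$ is polynomial. Step (b) multiplies a common denominator of the vertices by the $k$ denominators of the $\mu_j$, and multiplies their largest absolute coordinate by at most 3. It therefore adds only $O(m^2)$ bits to each coordinate, and exact arithmetic takes polynomial time. ∎

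### 4.3 From rows to cost shares

We make explicit three conventions on which the statement and proof in [4] also rely. First, the LP bound must be finite, since it is to be the value of a cost share. Second, the separation algorithm returns each row together with its assignment to the players. Third, the encoding length of $c$ counts as part of the input. This cannot be avoided: for one player and the single constraint $x\ge y$, the required output is $c$ itself.

**Theorem 2** ([4, Theorem 2]) *Consider an IM game and integral matrices $D,E$, with entries of absolute value at most $e_{\max}\ge1$, such that $Dx\ge Ey(S)$ for all $S\in\mathcal S$ and $x\in X_S$. Let $f:=E\mathbf 1$, and suppose that*

$$\zeta:=\min\{cx:Dx\ge f\}$$

*is finite. Given a polynomial-time separation algorithm for $Dx\ge f$ that returns rows of $(D,E)$, one can compute a cost share of value $\zeta$ in time polynomial in $m$, $n$, $\log e_{\max}$ and the encoding length of $c$.*

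*Proof* The system $Dx\ge f$ is $(ne_{\max})$-bounded. Let $\Delta$ be the corresponding constant, so that $|\zeta|\le\Delta\|c\|_1$ by Observation 2. For an integer $\tau$ with $|\tau|\le\Delta^3\|c\|_1+1$, we can apply Lemma 3, with a larger $M$ of polynomial encoding length, to

$$Dx\ge f,\qquad\Delta^2cx\le\tau.$$

Use binary search to find the largest $\tau$ for which this system is infeasible. For that $\tau$, the lemma supplies polynomially many rows $D'x\ge f'$ that are inconsistent with $\Delta^2cx\le\tau$. Their bound $\zeta':=\min\{cx:D'x\ge f'\}$ satisfies

$$\tau<\Delta^2\zeta'\le\Delta^2\zeta\le\tau+1.$$

By Observation 2, $\zeta$ and $\zeta'$ are fractions with denominators at most $\Delta$. They differ by less than $1/\Delta^2$, so they are equal.

The LP duality theorem [16, Corollary 7.1g] states that the finite minimum $\zeta'$ equals $\max\{\pi f':\pi D'=c,\ \pi\ge0\}$. Consequently, the system

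$$D'x\ge f',\qquad\pi D'=c,\qquad\pi\ge0,\qquad\pi f'\ge cx$$

is feasible, and each of its solutions has $\pi f'=\zeta$. This system has polynomial size and can be separated by inspection, so Lemma 3 finds a solution $(x,\pi)$.

As in [4,15], we charge the players at the dual prices. Let $w:=\pi E'$, where $E'$ consists of the rows of $E$ that correspond to $D'$. Then $w(V)=\pi f'=\zeta$, and for every $S\in\mathcal S$,

$$w(S)=\pi E'y(S)\le\pi D'x^S=cx^S=c(S).\qquad∎$$

## 5 Conclusions

The main theorem of Caprara and Letchford follows from two facts. Every cost share defines an assignable inequality, and every balanced combination of coalition solutions satisfies all assignable inequalities. Neither fact depends on integrality or on polyhedral structure. The same proof therefore covers mixed-integer and nonlinear constraints, provided that the objective is linear and each coalition attains its optimum.

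Their algorithmic theorem needs, beyond textbook linear programming, only the simplex-shrinking procedure of Sect. 4. That procedure was chosen for the brevity of its analysis. Where running time matters, the algorithm of [6] is preferable.

## References

1. Aarts, S., Dentes, J., Wu, M., Shmoys, D.: Bounding the price-of-fair-sharing using knapsack-cover constraints to guide near-optimal cost-recovery algorithms. arXiv:2309.16914 (2023)
2. Bartels, S.G.: The complexity of Yamnitsky and Levin's simplices algorithm. In: Kalai, G., Ziegler, G.M. (eds.) Polytopes: Combinatorics and Computation. Birkhäuser, Basel (2000)
3. Bondareva, O.N.: Some applications of linear programming to cooperative games. Problemy Kibernetiki **10**, 119–139 (1963)
4. Caprara, A., Letchford, A.N.: New techniques for cost sharing in combinatorial optimization games. Math. Program. **124**, 93–118 (2010)
5. Chubanov, S.: A polynomial algorithm for linear feasibility problems given by separation oracles. Optimization Online (2017)
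6. Dadush, D., Végh, L.A., Zambelli, G.: On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820 (2026). Preliminary version in SODA 2022
7. Dax, A.: An elementary proof of Farkas' lemma. SIAM Rev. **39**, 503–507 (1997)
8. Deng, X., Ibaraki, T., Nagamochi, H.: Algorithmic aspects of the core of combinatorial optimization games. Math. Oper. Res. **24**, 751–766 (1999)
9. Du, D., Fang, Q., Liu, B., Lu, T., Wu, C.: Full characterization of core for nonlinear optimization games. arXiv:2601.13124 (2026)
10. Goemans, M.X., Skutella, M.: Cooperative facility location games. J. Algorithms **50**, 194–214 (2004)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
12. Karp, R.M., Papadimitriou, C.H.: On linear characterizations of combinatorial optimization problems. SIAM J. Comput. **11**, 620–632 (1982)
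13. Liu, L., Qi, X., Xu, Z.: Computing near-optimal stable cost allocations for cooperative games by Lagrangian relaxation. INFORMS J. Comput. **28**, 687–702 (2016)
14. Meyer, R.R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Math. Program. **7**, 223–235 (1974)
15. Owen, G.: On the core of linear production games. Math. Program. **9**, 358–370 (1975)
16. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
17. Shapley, L.S.: On balanced sets and cores. Nav. Res. Log. Quart. **14**, 453–460 (1967)
18. Yamnitsky, B., Levin, L.A.: An old linear programming algorithm runs in polynomial time. In: Proceedings of the 23rd Annual Symposium on Foundations of Computer Science, pp. 327–328 (1982)
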